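# A Sharp Limit for Selecting Interacting Binary Variables with Label-free Featurized Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2022) select variables using the posterior of the derivative norm $\psi_j$ under a featurized Gaussian process (GP). Their guarantees hold in fixed dimension and presuppose accurate prediction. We determine how far the method can go in high dimension when the feature map is chosen without the labels. The model has $d$ uniform binary inputs, a pure interaction of fixed order $k\ge2$ and amplitude $\theta$, and Gaussian noise of variance $\sigma^2>0$. Selection by thresholding, with a vanishing expected number of errors, has the sharp threshold

$$n_*=2\Big(1+\frac{\sigma^2}{\theta^2}\Big)\sqrt{\binom{d-1}{k-1}\log d}.$$

Below $n_*$, every score that is quadratic in the responses fails, however it depends on the design. This covers every label-free feature map. Above $n_*$, the centered posterior mean of $\psi_j$ under an ANOVA kernel succeeds. For AUROC the critical order is $d^{(k-1)/2}$, and one RBF kernel attains it for every $k$. The best earlier guarantee we know for kernel derivative scores requires $d^{k-1+\varepsilon}$ samples.

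## 1 Introduction

A common way to measure the importance of an input is to average the squared partial derivative of a fitted function [2, 3]. Deng et al. [1] make this a general Bayesian procedure: choose a feature map, place a Gaussian prior on the output weights, and rank the inputs by the posterior mean of the derivative norm. Their theory fixes $d$ and derives convergence of the importance from convergence of the predictor. Their experiments suggest that selection improves with prediction, and that kernel models deteriorate as $d$ grows. Since the feature map is arbitrary, it is natural to ask what the best one could achieve.

For prediction, a dimension argument shows that any kernel needs order $d^k$ samples to learn an unknown interaction of order $k$ [6]. Selection can be easier. On the binary cube, Zhu et al. [4] show that the squared derivatives of kernel ridge regression detect the variables of such a term from $d^{k-1/2+\varepsilon}$ samples. A modified score needs $d^{k-1+\varepsilon}$. Their later work [5] treats subspace recovery. These are upper bounds for inner-product kernels.

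Quadratic statistics that detect a signal before it can be estimated are also familiar. Examples include the marginal epistasis test [8], estimators of explained variance [9], and spectral U-statistics for multi-index models [10]. Our upper bounds show that the posterior mean of $\psi_j$ can be made to act as such a statistic.

The main difficulty is a lower bound that holds for all feature maps. Dimension arguments do not give one, because selection can succeed while the fitted function is nearly orthogonal to the truth. Statistical query bounds [7] do not apply either, since a score may use arbitrarily many correlations and may depend on the whole design.

**Contributions.** For uniform binary inputs and a pure interaction of order $k$, we prove lower bounds for all scores quadratic in the responses. They give the optimal order of the sample size for AUROC (Theorem 1). For thresholding, they give the exact constant and the exact exponent of the number of false positives (Theorem 2). The importance measure of [1] attains these limits under suitable kernels (Theorems 2 and 3). It does so where no label-free GP can predict, or even estimate the importances consistently (Proposition 4).

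## 2 Preliminaries

**Problem Setup.** The design $X\in\{\pm1\}^{n\times d}$ has independent uniform entries and rows $x_a=(x_a^1,\dots,x_a^d)$. We observe

$$y_a=f_0(x_a)+\sigma e_a,\qquad e_a\overset{iid}{\sim}\mathcal N(0,1).$$

Write $\chi_T(x)=\prod_{j\in T}x^j$. Fix $k\ge2$ and $\theta,\sigma>0$. Except in Theorem 3, $f_0$ belongs to

$$\mathcal F_k=\{\pm\theta\chi_S:\ S\subset[d],\ |S|=k\}.$$

We rescale so that $\theta^2+\sigma^2=1$, and put

$$m=k-1,\qquad N=\binom{d-1}{m},\qquad n_*=2\theta^{-2}\sqrt{N\log d}.$$

For binary inputs, [1] replaces the derivative by a contrast. We use $D_jf(x)=\frac12\{f(x^j=1,x^{-j})-f(x^j=-1,x^{-j})\}$, which is also the partial derivative of the multilinear extension of $f$. The importance and its population version are

$$\psi_j(f)=\frac1n\sum_a D_jf(x_a)^2,\qquad \Psi_j(f)=\mathbb E\,D_jf(x)^2 .$$

### 2.1 Label-free Featurized GP

A featurized GP has the form $f=\phi^\top\beta$, with prior $\beta\sim\mathcal N(\mu,I)$ and a working noise variance $\tau^2>0$. We call it *label-free* if $(\phi,\mu,\tau)$ depends only on $X$ and an independent random seed. Examples include classical kernels, random features, purely random partitions, and representations learned without supervision. Let $\Pi_n$ be the posterior, and let $\hat\psi_j$ be the posterior mean of $\psi_j(f)$.

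**Definition 1 (Quadratic Scores).** Scores $q_1,\dots,q_d$ are *quadratic* if each is a polynomial of degree at most two in $y$. The coefficients may be arbitrary measurable functions of $X$ and a seed. The associated *quadratic rule* selects $j$ when $q_j>0$.

A posterior draw of $\beta$ is an affine function of $y$ plus a Gaussian vector that can be included in the seed. Also, $\psi_j$ is a quadratic form in $\beta$. Hence $\hat\psi_j$ and posterior draws of $\psi_j$ are quadratic scores for every label-free GP. They remain so after averaging over an ensemble, centering across variables, or subtracting a label-free threshold.

### 2.2 Measures of Selection Quality

AUROC is the fraction of (relevant, irrelevant) pairs that the scores order correctly, with ties counted as one half. For a rule, define

$$\mathrm{FN}=\max_{f_0\in\mathcal F_k}\mathbb E\,\#\{j\in S:q_j\le0\},\qquad \mathrm{FP}=\max_{f_0\in\mathcal F_k}\mathbb E\,\#\{j\notin S:q_j>0\}.$$

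## 3 Theoretical Guarantees

**Ranking.** The first result is nonasymptotic.

**Theorem 1 (Lower Bound for AUROC).** *There are $c,C>0$, depending only on $k$ and $\theta$, such that for all $n\ge1$, all $d>k$ and all quadratic scores,*

$$\max_{f_0\in\mathcal F_k}\mathbb E[1-\mathrm{AUROC}]\ge c\exp(-Cn^2/N).$$

The proof is in Appendix B. Thus AUROC can tend to one only if $n/d^{(k-1)/2}\to\infty$. The expected number of misordered pairs can vanish only if $n\gtrsim\sqrt{N\log d}$.

**Selection.** For thresholding we obtain the exact constant.

**Theorem 2 (Sharp Threshold for Selection).** *Let $d\to\infty$ and $n/n_*\to\gamma\in(0,\infty)$.*

1. *If $\gamma<\theta^{-2}$, every sequence of quadratic rules with $\mathrm{FN}\to0$ has $\mathrm{FP}\ge d^{1-\gamma^2-o(1)}$.*
2. *Take $\phi=\binom dk^{-1/2}(\chi_T)_{|T|=k}$, $\mu=0$ and any fixed $\tau$. Select $j$ when*

$$\hat\psi_j-\frac1d\sum_i\hat\psi_i>\frac{2k^2}{nd^2(1+\tau^2)^2}\,\big(1-(\log d)^{-1/4}\big)\frac{\theta^2n^2}{N}.$$

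*This quadratic rule has $\mathrm{FN}\to0$ and $\mathrm{FP}\le d^{1-\gamma^2+o(1)}$.*

The proofs are in Appendices C and D. Note that $\theta^{-2}>1$, and that a rule may ignore observations. So for every fixed $\varepsilon>0$, quadratic rules can achieve $\mathrm{FN}+\mathrm{FP}\to0$ when $n\ge(1+\varepsilon)n_*$, and cannot when $n\le(1-\varepsilon)n_*$. For $\gamma>1$, the $k$ largest $\hat\psi_j$ in part 2 identify $S$ with probability tending to one, without knowledge of $\theta$.

Applied to a posterior draw, part 1 also limits the survival function $\Pi_n(\psi_j>s)$ proposed in [1]. Suppose that it tends to one at the relevant variables, uniformly over $\mathcal F_k$. Then its expected sum over the irrelevant variables is at least $d^{1-\gamma^2-o(1)}$ in the worst case.

The constant has an interpretation. A quadratic rule is essentially a perceptron acting on $yy^\top$, with about $n^2/2$ weights, and it must accept a fraction $k/d$ of the possible patterns. For independent patterns, Gardner's capacity calculation [11] suggests $n^2/2\approx2N\log d$, and Hebbian weights attain this capacity [12]. That value is $n_*$ at $\theta=1$. Our patterns are far from independent, since $\binom dk$ of them are generated by $nd$ bits. The proof instead reweights the null distribution until it has the second moments of the alternative, and computes the cost of doing so.

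**Adaptation.** A standard kernel attains the order in Theorem 1 without knowledge of $k$, and for more general functions.

**Theorem 3 (Optimal Ranking with an RBF Kernel).** *Let $f_0$ be a fixed nonconstant function of finitely many coordinates. Suppose that each relevant variable appears in a nonzero Fourier term of order at most $k$. Use the centered GP with kernel $\exp\{-\|x-x'\|^2/(2\sqrt d)\}$ and any fixed $\tau$. If $n/d^{(k-1)/2}\to\infty$ and $n\le d^{O(1)}$, then the scores $\hat\psi_j$ satisfy $\mathbb E\,\mathrm{AUROC}\to1$.*

The proof is in Appendix D. The squared length-scale is of order $\sqrt d$, rather than the usual $d$.

**Estimation and Prediction.** These results cannot be reached through posterior consistency, which is the route taken in [1].

**Proposition 4 (Selection Precedes Estimation).** *Consider any sequence of label-free GPs as $d\to\infty$.*

1. *If $n=O(d^{k-1})$, then for some $\delta>0$ the quantity $\max_{f_0\in\mathcal F_k,\,j}\mathbb E\,\Pi_n(|\psi_j(f)-\Psi_j(f_0)|>\delta)$ does not tend to zero.*
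2. *The posterior mean $\hat f$ satisfies $\max_{f_0\in\mathcal F_k}\mathbb E\|\hat f-f_0\|_{L^2}^2\ge\theta^2\{1-(n+1)/\binom dk\}$.*

The proof is in Appendix E. Part 2 is the known dimension bound, included for comparison.

## 4 Discussion and Future Directions

In this model, the best label-free GP ranks variables at the scale $d^{(k-1)/2}$. Estimating their importances requires more than order $d^{k-1}$ samples, and prediction requires order $d^k$. Tuning a kernel for prediction can therefore miss a kernel that selects well. Up to the exact constant in Theorem 2, no other quadratic importance measure improves on the derivative norm.

**Limitations.** The lower bounds concern quadratic scores, not all procedures: exhaustive search finds $S$ from $O(\log d)$ samples. They do not cover features or hyperparameters fitted to labels, as in the experiments of [1]. They show that such fitting is necessary for a GP score to do better. We treat only independent binary inputs, and the exact constant is proved for thresholding rules. The RBF scores differ from one another by exponentially small amounts, so they should be computed from (4) below. We report no experiments.

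**Societal Impacts.** A correct ranking can accompany inconsistent importance values. At these sample sizes, the values should not be reported as effect sizes.

## A Additional Background and Technical Derivations

Write $v_T=(\chi_T(x_a))_{a\le n}$, and abbreviate $T\cup\{j\}$ to $Tj$. Thus $v_{Tj}=v_{\{j\}}\odot v_T$ for $j\notin T$, where $\odot$ is the entrywise product. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Constants $c,C>0$ depend only on fixed parameters.

We use hypercontractivity [13, Chapters 9 and 11]: a polynomial $Z$ of degree $r$ in independent signs and Gaussians satisfies $\|Z\|_p\le(p-1)^{r/2}\|Z\|_2$ for $p\ge2$. By Hölder's inequality, also $\|Z\|_p\le C_{p,r}\|Z\|_1$.

Write $Z\simeq Z'$ if, for some $c>0$, we have $\mathbb P(|Z-Z'|>d^{-c})=O(d^{-p})$ for every $p$. By Markov's inequality, a polynomial of bounded degree with $\mathbb E|Z|\le d^{-c}$ satisfies $Z\simeq0$.

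### A.1 Gaussian Quadratic Forms

**Lemma 5.** *Let $c_0=36^{-2}$.*

*(a) A polynomial $h$ of degree at most two in Gaussian variables satisfies $\mathbb P(h\le\mathbb Eh-\mathrm{sd}(h)/36)\ge c_0$.*

*(b) Let $h(y)=\alpha+y^\top Ay$ with $A$ symmetric, and let $P_i=\mathcal N(\mu_i,\sigma^2I)$ for $i=0,1$. If $E_1h-E_0h\le L\sigma^2\|A\|_F$ with $L\ge0$, then $P_1(h\le0)+P_0(h\ge0)\ge ce^{-CL^2}$.*

*Proof.* (a) Assume $\mathrm{sd}(h)>0$, and let $Z$ be $h$ standardized. Since $\mathbb EZ^4\le81$, Hölder's inequality gives $\mathbb E|Z|\ge1/9$. Hence

$$\tfrac1{18}\le\mathbb EZ_-\le\tfrac1{36}+\mathbb P(Z\le-\tfrac1{36})^{1/2}.$$

(b) The case $A=0$ is immediate. Write $A=A_+-A_-$ for the positive and negative parts. After replacing $h$ by $-h$ and exchanging the two laws if necessary, we have $\|A_+\|_F\ge\|A_-\|_F$. Scale so that $\sigma^2\|A_+\|_F=1$.

If $E_1h\le0$, apply (a). Otherwise $E_0h\ge-2L$. Under $P_0$,

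$$h-E_0h=Z^+-Z^-+\ell(e),\qquad Z^\pm=\sigma^2(e^\top A_\pm e-\operatorname{tr}A_\pm),$$

where $\ell$ is linear. The variables $Z^\pm$ are independent and even in $e$. By symmetry and (a),

$$P_0(h\ge0)\ge\tfrac12c_0\,\mathbb P(Z^+\ge2L).$$

Write $Z^+=\sum_a\nu_a(g_a^2-1)$, with standard Gaussians $g_a$, $\nu_a\ge0$ and $\sum\nu_a^2=1$. Change the variance of $g_a$ to $1+2L\nu_a$. The new law has Kullback–Leibler divergence at most $L^2$ from the old one. Under it $Z^+$ has mean $2L$, so $\{Z^+\ge2L\}$ has probability at least $c_0$ by (a). Data processing gives $c_0\log(1/\mathbb P(Z^+\ge2L))\le L^2+\log2$. ∎

### A.2 A Norm Bound without Logarithms

For $r\in\{1,2\}$, let $V_r$ have rows indexed by the $m$-subsets $T$ of $[d]$, columns indexed by the $r$-subsets $U$ of $[n]$, and entries $\prod_{a\in U}\chi_T(x_a)$. Graph-matrix bounds [14] give its norm up to logarithmic factors, which we cannot afford. We remove them by comparing trace moments with those of a smaller matrix with independent entries, an idea used in [15].

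**Lemma 6.** $\mathbb E\|V_r\|\le C(n^{r/2}+d^{m/2})$.

*Proof.* Let $L=\lceil\max(n^{1/m},d^{1/r})\rceil$. Enlarging $X$ only increases the norm, so assume $n=L^m$ and $d=L^r$.

Color $[n]$ with $r$ colors and $[d]$ with $m$ colors, independently and uniformly. Keep the entry $(T,U)$ if neither set repeats a color, and set it to zero otherwise. Every entry is kept with the same constant probability. By Jensen's inequality, it suffices to bound the kept part for a fixed coloring. That part is distributed as a submatrix of

$$W_{(i_1,\dots,i_m),(a_1,\dots,a_r)}=\prod_{s\le r,\ t\le m}\epsilon^{st}(a_s,i_t),$$

where all $\epsilon^{st}(a,i)$ are independent signs.

Expand $\mathbb E\operatorname{tr}(WW^\top)^L$. Each coordinate $a_s$ runs through a sequence of length $L$, whose equality pattern is a partition $\mathsf a_s$ of $[L]$. Likewise each $i_t$ gives a partition $\mathsf p_t$. Write $\mathsf a\sim\mathsf p$ if the closed bipartite walk with these patterns uses every edge an even number of times. A term has expectation one if $\mathsf a_s\sim\mathsf p_t$ for all $s,t$, and zero otherwise.

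The number of terms with given patterns is at most

$$\prod_sn^{|\mathsf a_s|}\prod_td^{|\mathsf p_t|}=\prod_{s,t}L^{|\mathsf a_s|+|\mathsf p_t|}.$$

Allowing each pair $(s,t)$ to choose its own two patterns gives

$$\mathbb E\operatorname{tr}(WW^\top)^L\le\Big(\sum_{\mathsf a\sim\mathsf p}L^{|\mathsf a|+|\mathsf p|}\Big)^{mr}.$$

For $b\le L$ we have $L^b\le 2L(2L-1)\cdots(2L-b+1)$. So the inner sum is at most $\mathbb E\operatorname{tr}(YY^\top)^L$, where $Y$ is a $2L\times2L$ matrix of independent signs. The tail bound $\mathbb P(\|Y\|>C(\sqrt L+u))\le2e^{-u^2}$ [16, Theorem 4.4.5] bounds this by $2L(CL)^L$. Taking the $2L$-th root gives $\mathbb E\|W\|\le CL^{mr/2}$. ∎

By the definition of the operator norm, the following holds simultaneously for all sign vectors $w$, symmetric $A$ and arbitrary $B$:

$$\sum_{|T|=m}\big\langle A,(w\odot v_T)(w\odot v_T)^\top-I\big\rangle^2\le2\|V_2\|^2\|A\|_F^2,\qquad \sum_{|T|=m}\|B(w\odot v_T)\|^2\le\|V_1\|^2\|B\|_F^2. \tag{1}$$

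### A.3 Quadratic Tilts of the Cube

**Lemma 7.** *Let $J$ be symmetric with zero diagonal and $\|J\|\le1/4$. Let $\pi_J$ have density $e^{v^\top Jv/2}/Z_J$ with respect to the uniform law on $\{\pm1\}^n$. Then:*

*(a) $\operatorname{Var}_{\pi_J}(v^\top Av)\le16\|A\|_F^2$ for every $A$;*

*(b) $\|\mathbb E_{\pi_J}vv^\top-I-J\|_F\le C\|J\|\,\|J\|_F$;*

*(c) $\big|\log Z_J-\frac14\|J\|_F^2\big|\le C\|J\|\,\|J\|_F^2$.*

*Proof.* Theorem 1 of [17] states that, for an Ising law with interaction matrix $0\preceq J'\prec I$ and any function $g$,

$$(1-\|J'\|)\operatorname{Var}g\le\sum_a\mathbb E\operatorname{Var}(g\mid v_{-a}).$$

Apply it with $J'=J+\|J\|I$, which defines the same law as $J$. Since $\mathbb Ev=0$, linear functions give $\Sigma:=\mathbb Evv^\top\preceq2I$. For (a), we may assume that $A$ is symmetric with zero diagonal. The inequality then gives $\operatorname{Var}(v^\top Av)\le8\mathbb E\|Av\|^2\le16\|A\|_F^2$.

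For (b), put $h=Jv$, so that $\mathbb E[v_a\mid v_{-a}]=\tanh h_a$. For $a\ne b$,

$$\Sigma_{ab}=(J\Sigma)_{ab}+R_{ab},\qquad R_{ab}=\mathbb E[(\tanh h_a-h_a)v_b].$$

Use $\Sigma\preceq2I$, the bound $|\tanh t-t|\le t^2$, and (a) applied to $h_a^2$. They give $\sum_bR_{ab}^2\le2\mathbb Eh_a^4\le C\|J_{a\cdot}\|^4$. Thus $\|R\|_F\le C\|J\|\|J\|_F$.

The matrix $\Sigma-I-J$ has zero diagonal. Off the diagonal it equals $J(\Sigma-I-J)+J^2+R$. Taking Frobenius norms proves (b).

For (c), integrate $\frac{d}{dt}\log Z_{tJ}=\frac12\langle J,\mathbb E_{\pi_{tJ}}vv^\top\rangle$ over $[0,1]$ and apply (b). ∎

### A.4 Gram Matrices

For a nonempty family $\mathcal A$ of $k$-sets, let $\Delta_{\mathcal A}=|\mathcal A|^{-1}\sum_{T\in\mathcal A}v_Tv_T^\top-I$. When $f_0\in\mathcal F_k$, we can write $y_a=\chi_S(x_a)\xi_a$. The $\xi_a$ are independent Gaussians with $\mathbb E\xi_a^2=1$, and they are independent of $X$.

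**Lemma 8.** *Let $\Delta=\Delta_{\mathcal A}$, $p=|\mathcal A|$ and $f_0\in\mathcal F_k$. Then:*

*(a) $\mathbb E\|\Delta\|_F^2=n(n-1)/p$ and $\operatorname{Var}\|\Delta\|_F^2\le Cn^2/p^2$;*

*(b) $\mathbb E\operatorname{tr}\Delta^4\le C(n^4/p^3+n^3/p^2)$;*

*(c) $\mathbb E\|\Delta y\|^2\le n^2/p+n^3/p^2$;*

*(d) $\mathbb E\,y^\top\Delta y=\theta^2\mathbf 1\{S\in\mathcal A\}\,n(n-1)/p$ and $\operatorname{Var}(y^\top\Delta y)\le2n^2/p+4n^3/p^2$.*

*Proof.* The diagonal of $\Delta$ is zero. Off the diagonal, $\Delta_{ab}=\kappa(x_a\odot x_b)$ with $\kappa=p^{-1}\sum_{T\in\mathcal A}\chi_T$. We have $\mathbb E\kappa^2=1/p$ and $\mathbb E\kappa^4\le9^k/p^2$. Entries for distinct unordered pairs are pairwise independent, which gives (a).

In (b), a cycle on four distinct indices has expectation $p^{-3}$. There are at most $2n^3$ other nonzero terms, each with expectation at most $9^k/p^2$.

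Given $x_b$, the variables $\Delta_{ab}y_a$ for $a\ne b$ are independent. They have second moment $1/p$ and mean $f_0(x_b)\mathbf 1\{S\in\mathcal A\}/p$. This gives (c) and the mean in (d).

Finally, recall that a symmetric kernel $h$ of independent, identically distributed observations satisfies

$$\operatorname{Var}\sum_{a\ne b}h_{ab}\le4n^3\operatorname{Var}\mathbb E[h_{12}\mid x_1,y_1]+2n^2\,\mathbb Eh_{12}^2. \tag{2}$$

This gives the variance in (d). ∎

In particular, when $n\asymp\sqrt{N\log d}$ and $|\mathcal A|\asymp N$,

$$\operatorname{tr}\Delta_{\mathcal A}^4\simeq0,\qquad \|\Delta_{\mathcal A}\|\simeq0,\qquad\|\Delta_{\mathcal A}\|_F^2\simeq n^2/|\mathcal A|. \tag{3}$$

## B Proof for the Ranking Lower Bound

**Reduction to even scores.** If $h(y)+h(-y)\le0$, then $h(y)\le0$ or $h(-y)\le0$. The same holds with $>0$ in place of $\le 0$. Also, $-y$ has the law of the responses under $-f_0$. So replacing every score by its even part costs at most a constant factor in each worst-case error.

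In Appendices B and C we therefore assume that scores have the form $\alpha+y^\top Ay$, with $A$ symmetric, and we use only $f_0=\theta\chi_S$. Let $P_S$ be the law of $y$ given $X$ and the seed.

**Proof for Theorem 1.** Fix $i\ne j$ and write $q_j-q_i=\alpha+y^\top Ay$. For an $m$-set $T$ avoiding $i$ and $j$, the means of this difference under $P_{Tj}$ and $P_{Ti}$ differ by

$$g_T=\theta^2\big(v_{Tj}^\top Av_{Tj}-v_{Ti}^\top Av_{Ti}\big).$$

With probability at least $1/2$, we have $\|V_2\|\le2\mathbb E\|V_2\|$. On this event, Lemma 6 and (1) show that the average of $g_T^2$ over $T$ is at most $C(1+n^2/N)\|A\|_F^2$.

Hence, for at least half of the sets $T$, Lemma 5(b) applies with $L^2=C(1+n^2/N)$. It gives

$$P_{Tj}(q_j\le q_i)+P_{Ti}(q_i\le q_j)\ge ce^{-Cn^2/N}.$$

Average over $T$, $X$, the seed and $(i,j)$. Each term on the left becomes the probability that a uniform relevant variable fails to beat a uniform irrelevant one, for uniform $S$. That probability is at most twice the average of $\mathbb E[1-\mathrm{AUROC}]$ over $S$. ∎

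## C Proof for the Selection Lower Bound

We prove Theorem 2(1). Fix $j$. All estimates below are uniform in $j$.

Split $[d]\setminus\{j\}$ into sets $\mathcal I$ and $\mathcal L$, with $|\mathcal L|=\lfloor d/\log d\rfloor$. Let $\mathcal T$ be the family of $m$-subsets of $\mathcal I$, so that $|\mathcal T|=(1+o(1))N$. We compare the alternatives $S=Tj$ with the nulls $S=Tl$, for $T\in\mathcal T$ and $l\in\mathcal L$.

Put $\Delta=|\mathcal T|^{-1}\sum_{T\in\mathcal T}v_{Tj}v_{Tj}^\top-I$, and form $V_2$ from the columns in $\mathcal I$ only. Lemma 6 gives $\|V_2\|^2=O_P(N\log d)$. Together with (3), this shows that with probability $1-o(1)$,

$$\|\Delta\|\le d^{-c},\qquad\theta^4\|\Delta\|_F^2=(4\gamma^2+o(1))\log d,\qquad \|V_2\|^2\le N\log^2d. \tag{C1}$$

This event depends only on the columns in $\mathcal I\cup\{j\}$. Steps 1 and 2 each discard a further event of probability $o(1)$. Matrix remainders are measured in Frobenius norm.

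**Step 1: High power constrains the mean.** Write $q_j=\alpha+y^\top Ay$, and define

$$\mathcal G=\{T\in\mathcal T:P_{Tj}(q_j\le0)<c_0\}.$$

Since $\mathrm{FN}\to0$, Markov's inequality gives $|\mathcal G|/|\mathcal T|\to1$ in probability. If $A=0$ and $\mathcal G$ is nonempty, then $j$ is always selected and (C5) below is immediate. Otherwise scale so that $\|A\|_F=1$.

Under every $P_S$ we have $\mathrm{sd}(q_j)\ge\sigma^2$. By Lemma 5(a), the mean of $q_j$ under $P_{Tj}$ is at least $\sigma^2/36$ for every $T\in\mathcal G$. Averaging over $\mathcal G$ gives

$$\alpha+\langle A,\theta^2M+\sigma^2I\rangle\ge\frac{\sigma^2}{36},\qquad M:=\frac1{|\mathcal G|}\sum_{T\in\mathcal G}v_{Tj}v_{Tj}^\top. \tag{C2}$$

The uniform probability vectors on $\mathcal G$ and $\mathcal T$ have squared Euclidean distance $1/|\mathcal G|-1/|\mathcal T|=o_P(1/N)$. Apply (1), the Cauchy–Schwarz inequality and $\|V_2\|^2=O_P(N\log d)$. With probability $1-o(1)$,

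$$\|M-I-\Delta\|_F=o(\sqrt{\log d}),\qquad 0\preceq M\preceq\frac{|\mathcal T|}{|\mathcal G|}(I+\Delta)\preceq2I. \tag{C3}$$

**Step 2: Reweighting the null supports.** Let $J=\theta^4\Delta$, so that $\frac14\|J\|_F^2=(\gamma^2\theta^4+o(1))\log d$. By Lemma 7, the log-density of $\pi_J$ has mean $\frac14\|J\|_F^2+o(1)$ and variance $O(\log d)$ under $\pi_J$.

Condition $\pi_J$ on the event that its log-density is at most $\frac14\|J\|_F^2+(\log d)^{2/3}$. This event has $\pi_J$-probability $1-o(1)$. The conditioned law $\pi'$ has a density $F\le d^{\gamma^2\theta^4+o(1)}$.

Regard $z(v)=(1,\ vv^\top-I-J)$ as a vector in the direct sum of $\mathbb R$ and the symmetric matrices, and put $\Gamma=\mathbb E_{\pi'}zz^\top$. Lemma 7(a), Lemma 7(b) and the Cauchy–Schwarz inequality give

$$\|\Gamma\|\le C,\qquad\|\mathbb E_{\pi'}z-(1,0)\|=o(1).$$

For $l\in\mathcal L$, define

$$\Gamma_l=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}F(v_{Tl})\,z(v_{Tl})z(v_{Tl})^\top .$$

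Condition on the columns in $\mathcal I\cup\{j\}$. Each $v_{Tl}$ is then uniform on the cube. So the $\Gamma_l$ are independent positive semidefinite matrices with mean $\Gamma$. By (1) and (C1),

$$\|\Gamma_l\|\le3(\max F)\big(1+\|J\|_F^2+2\|V_2\|^2/|\mathcal T|\big)\le b,\qquad b=d^{\gamma^2\theta^4+o(1)}.$$

The matrix Bernstein inequality [18, Theorem 1.4] states the following. If $Y_l$ are independent centered symmetric $p\times p$ matrices with $\|Y_l\|\le b$, then

$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge u\Big)\le2p\exp\Big(-\frac{u^2/2}{\|\sum_l\mathbb EY_l^2\|+bu/3}\Big).$$

Take $Y_l=\Gamma_l-\Gamma$. Then $p\le1+n^2$ and $\|\sum_l\mathbb EY_l^2\|\le Cb|\mathcal L|$. Since $\gamma^2\theta^4<1$, the ratio $b/|\mathcal L|$ is polynomially small. Hence $\||\mathcal L|^{-1}\sum_l\Gamma_l-\Gamma\|=o(1)$ with probability $1-o(1)$.

Applying this operator bound to the vector $(1,0)$ shows that the weights $F(v_{Tl})$ have average $1+o(1)$. It also controls the weighted mean of $z$. Let $Q$ be the probability on $\mathcal T\times\mathcal L$ proportional to these weights, and write $v=v_{Tl}$. We obtain

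$$\frac{Q(T,l)}{1/(|\mathcal T||\mathcal L|)}\le d^{\gamma^2\theta^4+o(1)},\qquad\mathbb E_Qvv^\top=I+J+o(1),\qquad\operatorname{Var}_Q(v^\top Bv)\le C\|B\|_F^2. \tag{C4}$$

The last bound holds for all $B$ simultaneously, so $B$ may depend on the entire design.

**Step 3: Matching the second moments.** From now on, the design and the seed are fixed. Put

$$U=M^{1/2}\Big(I-\frac{\theta^4+\sigma^4}{2}\Delta\Big),\qquad W=(I+\theta^2\sigma^2\Delta)^{1/2}.$$

Both have operator norm at most $2$. Let $\widetilde Q$ be the law under which $(T,l)\sim Q$ and $y=\theta Uv+\sigma We$, with $e$ an independent standard Gaussian vector.

We have $\|\Delta^2\|_F=o(1)$. Also $\|M^{1/2}-I\|_F\le\|M-I\|_F=O(\sqrt{\log d})$ and $\|\Delta\|\le d^{-c}$. Therefore

$$U(I+J)U^\top=M-\sigma^4M^{1/2}\Delta M^{1/2}+o(1)=M-\sigma^4\Delta+o(1).$$

With (C4), this gives

$$\mathbb E_{\widetilde Q}\,yy^\top=\theta^2(M-\sigma^4\Delta)+\sigma^2(I+\theta^2\sigma^2\Delta)+o(1)=\theta^2M+\sigma^2I+o(1).$$

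By (C2), the mean of $q_j$ under $\widetilde Q$ is at least $\sigma^2/36-o(1)$. Moreover,

$$q_j=\alpha+\theta^2v^\top U^\top AUv+2\theta\sigma\,v^\top U^\top AWe+\sigma^2e^\top WAWe,$$

and each term has bounded variance, by (C4) and $\|A\|_F=1$. Cantelli's inequality yields $\widetilde Q(q_j>0)\ge c$.

**Step 4: The cost of the change of measure.** Let $Y=M^{1/2}-(I+\Delta)^{1/2}$. It solves

$$M^{1/2}Y+Y(I+\Delta)^{1/2}=M-I-\Delta.$$

The left side is a self-adjoint operator in $Y$ whose eigenvalues are at least $1/2$. So (C3) gives $\|Y\|_F=o(\sqrt{\log d})$. Since $1-\theta^4-\sigma^4=2\theta^2\sigma^2$, it follows that

$$U-I=\theta^2\sigma^2\Delta+o(\sqrt{\log d}).$$

Thus $H=(\theta/\sigma)(U-I)$ satisfies $\|H\|\le C$ and $\|H\|_F^2=(4\gamma^2\theta^2\sigma^2+o(1))\log d$.

Given $(T,l)$, the log-likelihood ratio of $\widetilde Q$ to $P_{Tl}$, evaluated at $y=\theta Uv+\sigma We$, is

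$$\Lambda=\tfrac12\big\{e^\top(W^2-I)e-\log\det W^2\big\}+\langle We,Hv\rangle+\tfrac12\|Hv\|^2 .$$

Under $\widetilde Q$, the three terms have means

$$(\gamma^2\sigma^4+o(1))\log d,\qquad0,\qquad(2\gamma^2\theta^2\sigma^2+o(1))\log d.$$

Each has variance $O(\log d)$. For the third, use (C4) and $\|H^\top H\|_F\le\|H\|\|H\|_F$. So, with $\widetilde Q$-probability $1-o(1)$,

$$\Lambda\le\gamma^2(\sigma^4+2\theta^2\sigma^2+o(1))\log d.$$

Combine this with the first bound in (C4). The exponents add to $\gamma^2(\theta^2+\sigma^2)^2=\gamma^2$. Since $\widetilde Q(q_j>0)\ge c$, changing measure gives

$$\frac1{|\mathcal T||\mathcal L|}\sum_{T,l}P_{Tl}(q_j>0)\ge d^{-\gamma^2-o(1)}. \tag{C5}$$

This holds with probability $1-o(1)$ over the design and the seed, and hence in expectation.

The sets $Tl$ are distinct, avoid $j$, and make up a fraction of order $1/\log d$ of all $k$-sets. Averaging over $S$ and summing over $j$ proves $\mathrm{FP}\ge d^{1-\gamma^2-o(1)}$. ∎

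## D Proofs for the Upper Bounds

### D.1 Derivation of the Posterior Mean

Consider a centered GP with kernel $\sum_Tw_{|T|}\chi_T(x)\chi_T(x')$, equal to one on the diagonal. Write its Gram matrix as $I+\Delta_0$. Define $\omega$ and $\Delta_j$ by

$$\omega=\sum_{T\ni j}w_{|T|},\qquad K_j=\sum_{T\ni j}w_{|T|}v_Tv_T^\top=\omega(I+\Delta_j).$$

All these $\Delta$ matrices have zero diagonal, and $\omega$ does not depend on $j$.

The function $x^jD_jf(x)$ is the sum of the Fourier terms of $f$ that contain $j$. Its vector of values on the design has squared norm $n\psi_j(f)$. Under the prior, both its covariance and its covariance with $y$ equal $K_j$.

Put $s=1+\tau^2$ and $R=(I+\Delta_0/s)^{-1}$. Gaussian conditioning gives

$$n\hat\psi_j=s^{-2}\|K_jRy\|^2+\operatorname{tr}K_j-s^{-1}\operatorname{tr}(K_j^2R).$$

Hence, for a random $\psi_\circ$ that does not depend on $j$,

$$\hat\psi_j=\psi_\circ+\frac{2\omega^2}{ns^2}\,t_j,\qquad t_j=(Ry)^\top\Delta_jRy+\tfrac12\|\Delta_jRy\|^2-s\operatorname{tr}\big[(\Delta_j+\tfrac12\Delta_j^2)R\big]. \tag{4}$$

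### D.2 Proof for Theorem 2(2)

Here $\omega=k/d$. The matrix $\Delta_j$ is $\Delta_{\mathcal A}$ for the family $\mathcal A$ of $k$-sets containing $j$. The matrix $\Delta_0=d^{-1}\sum_j\Delta_j$ corresponds to the family of all $k$-sets.

Since $n^2/\binom dk=O(\log d/d)$, Lemma 8 shows that $\|\Delta_0\|_F$, $\|\Delta_0y\|$ and $y^\top\Delta_0y$ are all $\simeq0$. So $\|R-I\|_F\simeq0$ and $\|Ry-y\|\simeq0$.

Next we show that $\|\Delta_jy\|^2\simeq n^2/N$. Choose $i\in S\setminus\{j\}$. Split the $k$-sets containing $j$ into the family $\mathcal A'$ of those avoiding $i$ and the family $\mathcal A''$ of the rest. With $\eta=m/(d-1)$,

$$\Delta_j=(1-\eta)\Delta_{\mathcal A'}+\eta\Delta_{\mathcal A''}.$$

Lemma 8(c) gives $\mathbb E\|\eta\Delta_{\mathcal A''}y\|^2\le\eta n^2/N+n^3/N^2$, so $\|\eta\Delta_{\mathcal A''}y\|\simeq0$.

The vector $y$ is independent of the columns other than $i$, taken jointly. Its coordinates are independent and symmetric, with unit variance and bounded fourth moment. Given $\Delta_{\mathcal A'}$, the variable $\|\Delta_{\mathcal A'}y\|^2$ therefore has mean $\|\Delta_{\mathcal A'}\|_F^2$ and variance at most $C\operatorname{tr}\Delta_{\mathcal A'}^4$. Lemma 8(b) and (3) prove the claim.

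Substituting into (4) gives $t_j\simeq y^\top\Delta_jy+\frac12(1-s)n^2/N$. Consequently

$$t_j-\frac1d\sum_it_i\simeq y^\top\Delta_jy .$$

The rule compares the left side with $u=(1-(\log d)^{-1/4})\theta^2n^2/N$.

For $j\in S$, Lemma 8(d) shows that the mean of $y^\top\Delta_jy$ exceeds $u$ by at least $c(\log d)^{3/4}$. Its variance is $O(\log d)$. Chebyshev's inequality gives $\mathrm{FN}\to0$.

For $j\notin S$, let $\epsilon$ be the $j$-th column of $X$. Then

$$y^\top\Delta_jy=\epsilon^\top B\epsilon,\qquad B=\operatorname{diag}(y\odot\epsilon)\,\Delta_j\operatorname{diag}(y\odot\epsilon).$$

The signs $\epsilon$ cancel in $B$, so $B$ is independent of $\epsilon$. We have $\|B\|\le\max_ay_a^2\,\|\Delta_j\|\simeq0$.

The sum $\|B\|_F^2=\sum_{a\ne b}\xi_a^2\xi_b^2(\Delta_j)_{ab}^2$ has mean $n(n-1)/N$. Its variance is $O(n^3/N^2)$, because terms with disjoint indices are independent and each term has variance $O(N^{-2})$. So $\|B\|_F^2\simeq n^2/N$.

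Condition on such a $B$, and apply Markov's inequality with Lemma 7(c) for $J=\theta^2B$:

$$\mathbb P(\epsilon^\top B\epsilon>u-1\mid B)\le\exp\Big(-\frac{\theta^2(u-1)}2+\frac{\theta^4n^2}{4N}+o(1)\Big)=d^{-\gamma^2+o(1)}.$$

The exceptional events have probability $O(d^{-p})$ for every $p$. Summing over $j$ completes the proof. ∎

### D.3 Proof for Theorem 3

On the cube, the kernel equals

$$\prod_{i=1}^d\frac{1+\rho x^ix'^i}{1+\rho},\qquad\rho=\tanh(d^{-1/2}).$$

So Appendix D.1 applies, with $w_{|T|}=\rho^{|T|}(1+\rho)^{-d}$. Put $\delta=(1+\rho)^{1-d}$, which is at most $e^{-\sqrt d/2}$ for large $d$. For $j\ge1$ and $a\ne b$,

$$(\Delta_j)_{ab}=\delta\,h_j(x_a\odot x_b),\qquad h_j=\sum_{T\ni j}\rho^{|T|-1}\chi_T,\qquad\mathbb Eh_j^2=(1+\rho^2)^{d-1}\le3.$$

The entries of $\Delta_0$ likewise have second moment at most $3\delta^2$. Since $n$ is polynomial in $d$, with probability $1-o(1)$ we have $\max_{0\le j\le d}\|\Delta_j\|_F\le\delta^{3/4}$ and $\|y\|^2\le Cn$. On this event, (4) gives, uniformly in $j$,

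$$\frac{t_j}{\delta n(n-1)}=U_j+O(\delta^{1/2}),\qquad U_j=\frac1{n(n-1)}\sum_{a\ne b}y_ay_b\,h_j(x_a\odot x_b).$$

Write $f_0=\sum_Tf_T\chi_T$. The mean of $U_j$ is the stable influence [13]

$$\iota_j=\sum_{T\ni j}\rho^{|T|-1}f_T^2.$$

It is zero for irrelevant $j$, and at least $cd^{-(k-1)/2}$ for relevant $j$.

Given $(x_1,y_1)$, the conditional mean of $y_1y_2h_j(x_1\odot x_2)$ is $y_1\sum_{T\ni j}\rho^{|T|-1}f_T\chi_T(x_1)$. This is at most $C|y_1|\iota_j$ in absolute value, because the nonzero coefficients $f_T$ are fixed. By (2),

$$\operatorname{Var}U_j\le C(\iota_j^2/n+1/n^2).$$

Chebyshev's inequality now shows that a given relevant variable fails to beat a given irrelevant one with probability at most $C/n+Cd^{k-1}/n^2+o(1)$. This bound is uniform over pairs and tends to zero. ∎

## E Proof for Proposition 4

**Part 1.** For a posterior draw, $\psi_1(f)=\|By+\zeta\|^2$, where $B$ and $\zeta$ depend only on $X$ and the seed. Take $T$ uniform among the $m$-sets avoiding $1$ and $2$. Couple

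$$y^0=\theta v_{T\cup\{2\}}+\sigma e,\qquad y^1=\theta v_{T\cup\{1\}}+\sigma e.$$

Suppose that the stated quantity tends to zero for every $\delta>0$. Then $\|By^0+\zeta\|\to0$ and $\|By^1+\zeta\|\to\theta$ in probability.

Repeat the first limit with an independent copy $e'$ of $e$. This gives $\|B(e-e')\|\to0$ in probability. By Lemma 5(a), conditionally on $B$, the event $\|B(e-e')\|^2\ge2\|B\|_F^2$ has probability at least $c_0$. Hence $\|B\|_F\to0$ in probability.

Since $n=O(d^m)$, Lemma 6 gives $\|V_1\|^2=O_P(N)$. By (1), the average of $\|B(y^1-y^0)\|^2$ over $T$ tends to zero in probability. This contradicts the two limits above.

**Part 2.** The posterior mean is affine in $y$. It therefore lies in a space of functions of dimension at most $n+1$, determined by $X$ and the seed. The $\chi_S$ are orthonormal, so the squared norms of their projections onto this space sum to at most $n+1$. Averaging the squared distance from $\theta\chi_S$ to this space over $S$ gives the bound. ∎
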